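# The computational cost of spikes super-resolution with random Fourier sampling

Claude

*Autonomous unpublished manuscript*

***Abstract*—A few random Fourier measurements determine a sum of $k$ separated spikes stably. Traonmilin, Keriven, Gribonval and Blanchard asked whether a practical decoder can achieve this. Assuming that learning with errors is exponentially hard, we show that no polynomial-time decoder can. Let the frequencies have scale $1/\sigma\ge d^8$ in dimension $d$, and let $n=d\log_2(1/\sigma)$. For $k\le 2^{n^{1/3}}$ uniformly placed spikes with equal amplitudes and polynomially small relative noise, locating even one spike costs $2^{\Omega(n/\log n)}$ operations. A sieve locates all of them with $2^{O(n/\log n)}$ measurements and operations. When $k$ and the number of measurements are polynomial in $n$, the lower bound also holds for amplitudes $2^{-1},\dots,2^{-k}$ with noise as small as $2^{-k}$.**

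## I. Introduction

A positive sum of $k$ Diracs with separation $\epsilon$ can be recovered stably from $\mathrm{poly}(k,d)\log(1/\epsilon)$ Fourier measurements at independent random frequencies [20]. The same sampling scheme underlies compressive clustering [1], [8]. The guarantee concerns an ideal decoder, which solves a non-convex problem. In practice it is replaced by heuristics, whose failures have been studied in [2], [18]. The last question of [20] is whether a practical method can match the ideal one. Fast algorithms are known when the algorithm may choose correlated frequencies [10], [11], [15], but they do not apply to independent ones.

For a single spike, the problem is close to known questions in cryptography. Noisy phases at Gaussian frequencies define continuous learning with errors, which is hard in high dimension under lattice assumptions [6], [9]. In dimension one, the discrete analogue is the hidden number problem [4], [5]. These results, and their consequences for neural networks [14], [19], need the noise to be not too small. This need is real: with one spike and $1/\sigma$ polynomial in $d$, lattice basis reduction succeeds in polynomial time once the noise is below $e^{-\mathrm{poly}(d)}$ [19]. One could therefore hope that such precision makes decoding easy for any number of spikes.

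We show that it does not. Weak spikes provably act as Gaussian noise for stronger ones, and this effect can be chained across all $k$ spikes. As a result, efficient decoders must amplify the noise exponentially in $k$. We also determine the cost of locating the spikes, up to a constant factor in the exponent, for $\sigma\le d^{-8}$ and $k\le2^{n^{1/3}}$. The lower bounds assume the hardness of learning with errors (LWE). The upper bound is unconditional.

The masking argument of Section III is the main new ingredient. The one-spike reduction of Section IV adapts the techniques of [5], [9] to uniform positions in any dimension. Section V extends the sieve of Blum, Kalai and Wasserman [3] and of Bleichenbacher (see [7], and also [12]) to many off-grid spikes, using a coarse-to-fine search in the spirit of [13].

## II. Cost of recovering sums of Diracs

Let $\Sigma_{k,\epsilon}$ be the set of measures $\sum_{l\le k}a_l\delta_{t_l}$ with $a_l\ge0$, $t_l\in[-1,1]^d$ and $\|t_l-t_{l'}\|_2\ge\epsilon$ for $l\ne l'$. The signal $x_0$ always has total mass in $[1/2,1]$. The operator of [20] is
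$$(A_Rx)_j=c_{\omega_j}^{-1}\int e^{i\langle\omega_j,t\rangle}dx(t),\qquad c_\omega=\sqrt{2+\sigma^2\|\omega\|_2^2+\sigma^4\|\omega\|_2^4},$$
where $\omega_1,\dots,\omega_m$ are independent, with density proportional to $c_\omega e^{-\sigma^2\|\omega\|_2^2/2}$. Errors are measured in the Gaussian kernel norm $\|\cdot\|_h$, normalized by $\langle\delta_t,\delta_{t'}\rangle_h=e^{-\|t-t'\|_2^2/(4\sigma^2)}$.

Put $\sigma_k=1/(2.4(\ln k+10))$. According to [20], if $\sigma\le\sigma_k\epsilon$ and $m\gtrsim k^2d^3\,\mathrm{polylog}(k,d)\log(1/\epsilon)$, then with high probability the ideal decoder applied to $A_Rx_0+e$ satisfies
$$\|x^*-x_0\|_h\lesssim\|e\|_2\qquad\text{for }x_0\in\Sigma_{k,\epsilon}.\tag{1}$$

Throughout, $g$ denotes a standard real Gaussian, and $G$ a complex variable with independent standard Gaussian real and imaginary parts. We multiply each measurement by its known weight and compare two laws for $(\omega_j,y_j)_{j\le m}$:

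- **Observed data**: $y_j=\sum_l a_le^{i\langle\omega_j,t_l\rangle}+\eta G_j$. This corresponds to $e_j=\eta G_j/c_{\omega_j}$.
- **Null data**: $y_j=\sum_l a_le^{i\varphi_{jl}}+\eta G_j$, with independent uniform phases $\varphi_{jl}$. These data do not depend on the positions.

Decoders and tests are randomized Boolean circuits, and a circuit of size $S$ reads at most $S$ bits of each real input. The *advantage* of a test is the absolute difference between its acceptance probabilities under two laws. We write
$$\ell=\log_2(1/\sigma),\qquad n=d\ell,\qquad \kappa=n/\log_2 n .$$

An LWE sample with secret $s\in\mathbb Z^r$ and modulus $q$ is a pair $(z,b)$, with $z$ uniform in $\{0,\dots,q-1\}^r$ and $b=(\langle z,s\rangle+\sqrt r\,g)/q \bmod 1$.

**Assumption (LWE).** *For every integer $E\ge2$ there is $c>0$ with the following property. For all large $r$ and $q=r^E$, there is a law of $s$ on $\{-r,\dots,r\}^r$ such that no circuit of size $2^{cr}$ has advantage $2^{-cr}$ between independent samples sharing the secret $s$ and samples in which $b$ is uniform and independent of $z$.*

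This is the usual exponential hardness conjecture for Regev's problem [16], with short secrets and polynomial modulus.

**Theorem 1.** *Assume (LWE). For every integer $D\ge1$ there is $c>0$ such that the following holds when $n$ is large and $\sigma\le d^{-8}$. Let $k,m\le2^{c\kappa}$ and $L=\lceil\ln(km)\rceil+8$. Let $a_1\ge\dots\ge a_k>0$ and $0<\eta\le1$ satisfy*
$$a_l\le n^D\max(\eta,\,a_{l+6L})\qquad(1\le l\le k),\tag{2}$$
*where $a_l=0$ for $l>k$. Let $t_1,\dots,t_k$ be independent and uniform in $[-1,1]^d$.*

1. *No circuit of size $2^{c\kappa}$ has advantage more than $1/100$ between the observed data and the null data.*
2. *Suppose a circuit of size $2^{c\kappa}$ outputs at most $k$ points from the observed data, and let $\rho\ge\sqrt\sigma$. The probability that some output is within sup-norm distance $\rho$ of some $t_l$ is at most $k^2(3\rho)^d+1/100$.*

Condition (2) holds for equal amplitudes $1/k$ and $\eta\ge n^{-D}/k$. More generally, it only requires the noise to be polynomially comparable to the *weakest* spikes. This gives the following consequence.

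**Corollary 1.** *Assume (LWE) and fix an integer $K\ge1$. There is $c>0$ such that the following holds when $n$ is large, $\sigma\le d^{-8}$, $\epsilon\le\sqrt\sigma$ and $k,m\le n^K$. Let $x_0=\sum_{l\le k}2^{-l}\delta_{t_l}$ with independent uniform positions. Let $x^*\in\Sigma_{k,\epsilon}$ be the output of any decoder of size $2^{c\kappa}$. Consider either of two settings:*

- *(a) the noise level is $\eta=2^{-k}$;*
- *(b) there is no noise, $k\ge n$, and the real and imaginary parts of each $y_j$ are truncated to $k-n$ bits after the binary point.*

*Then, with probability at least $0.9$, $x_0\in\Sigma_{k,\epsilon}$ and no spike of $x^*$ is within $\sqrt\sigma$ of a spike of $x_0$. In setting (a), with the same probability,*
$$\|x^*-x_0\|_h\ \ge\ \frac{2^k}{25\sqrt m}\,\|e\|_2 .\tag{3}$$

The exponent $\kappa$ cannot be improved.

**Theorem 2.** *Let $n$ be large, $k\le2^{n^{1/3}}$, $\sigma\le\min(1/2,\sigma_k\epsilon)$ and $\eta\le1$. There is a randomized decoder using $2^{O(d+\kappa)}$ measurements and operations with the following guarantee. For each $x_0\in\Sigma_{k,\epsilon}$, with probability at least $0.99$, its output points lie within Euclidean distance $\epsilon/4$ of distinct spikes of $x_0$, and these include every spike of amplitude at least $(10k)^{-2}$.*

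To compare these statements with (1), take $\sigma=\sigma_k\epsilon\le d^{-8}$ and $k\le 2^{n^{1/3}}$. Then $d=O(\kappa)$, and $\epsilon\le\sqrt\sigma$ for large $n$. Locating uniformly placed spikes with equal amplitudes and $\eta=n^{-D}/k$ therefore costs $2^{\Theta(\kappa)}$, counting the time to read the measurements.

- For fixed $k$ and $d$, the least $m$ that allows decoding in time $\mathrm{poly}(m)$ is $(1/\epsilon)^{\Theta(1/\log\log(1/\epsilon))}$. The ideal decoder needs only $O(\log(1/\epsilon))$. A grid search in time $\mathrm{poly}(1/\epsilon)$ is not excluded in this regime.
- For $\epsilon=d^{-8}$ and $k$ polynomial in $d$, the cost is $2^{\Theta(d)}$. Hence no decoder runs in time $\mathrm{poly}(k,d,1/\epsilon)$.
- By (3), relaxing (1) by any polynomial factor does not help.

## III. Weak spikes hide strong ones

We use two standard conventions. First, random variables that are independent of a circuit's input can be fixed by averaging, so they need not be efficiently samplable. Second, reductions are described with real numbers. Up to the total variation errors that we track, each real passed to a circuit has a density of variation at most $2^{\mathrm{poly}(k,n)}$, since (2) bounds $\eta$ from below. Thus $\mathrm{poly}(S,m,k,n)$ bits of precision make rounding effects negligible. Distances between laws are in total variation.

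Fix $m$. A law $\mu$ on $\mathbb R^d$ is **$(S,\delta)$-hiding at level $\beta$** if no circuit of size $S$ has advantage more than $\delta$ between
$$\big(\omega_j,\ \langle\omega_j,t\rangle+\beta g_j \bmod 2\pi\big)_{j\le m},\qquad t\sim\mu,$$
and the same frequencies paired with independent uniform phases.

The first lemma converts phase noise into additive noise.

**Lemma 1.** *Let $a,\nu,\beta,L>0$ satisfy $1/\beta\ge a/\nu+2\sqrt L$. There is a complex random variable $V$, independent of $g$, such that for every $\theta$ the law of $Ve^{i(\theta+\beta g)}$ is within $4e^{-L}$ of the law of $ae^{i\theta}+\nu G$.*

*Proof.* Let $W$ be a planar Brownian motion started at $a/\nu$. By rotation invariance, $\nu W_1e^{i\theta}$ has the law of $ae^{i\theta}+\nu G$. The skew-product representation [17, Ch. V, §2] states that, conditionally on the process $|W|$, the argument of $W_1$ is a centered Gaussian modulo $2\pi$, with variance
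$$H=\int_0^1|W_u|^{-2}du .$$
The reflection principle, applied to both coordinates, gives $\max_{u\le1}|W_u-W_0|\le2\sqrt L$ except with probability $4e^{-L}$. On this event $H\ge\beta^2$.

Set $V=\nu|W_1|\exp\big(i\sqrt{(H-\beta^2)_+}\,g'\big)$, with $g'$ an independent standard Gaussian. Conditionally on any path of $|W|$ with $H\ge\beta^2$, the two laws coincide. ∎

The second lemma shows that a few random phasors contain an additive Gaussian component. The error is exponentially small, which is what allows many measurements.

**Lemma 2.** *Let $L$ be a positive integer, let $b_1,\dots,b_{6L}\ge b>0$, and put $\nu=b/\sqrt{8L}$. For independent uniform phases, the law of $\sum_l b_le^{i\varphi_l}$ is within $2e^{-L}$ of the law of $\nu G+Z$, for some $Z$ independent of $G$.*

*Proof.* We use Doeblin's splitting. Consider one pair of terms, with $b_1\ge b_2$. The map $(\varphi_1,\varphi_2)\mapsto b_1e^{i\varphi_1}+b_2e^{i\varphi_2}$ covers the annulus $\{\,||z|-b_1|<b_2\}$ twice, with Jacobian at most $b_1b_2$. So the pair has density at least $1/(2\pi^2b_1b_2)$ on this annulus.

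Let $U$ be uniform on $\{\,||z|-b_1|<b_2/2\}$, a set of area $2\pi b_1b_2$. Let $G'$ be an independent copy of $G$ conditioned on $|G|\le\sqrt{2L}$; its law is within $e^{-L}$ of that of $G$. Since $\nu|G'|\le b/2$, the variable $U+\nu G'$ lies in the first annulus, and its density is at most $1/(2\pi b_1b_2)$. Hence the law of the pair is a mixture in which $U+\nu G'$ has weight $1/\pi$.

Split the sum into $3L$ pairs and choose their mixture components independently. Except with probability $(1-1/\pi)^{3L}\le e^{-L}$, some pair selects the component $U+\nu G'$. Take the first such pair. Its $G'$ is independent of the choices and of all remaining summands, whose total we call $Z$. Replacing $G'$ by $G$ costs another $e^{-L}$. ∎

**Proposition 1.** *Let $a_1\ge\dots\ge a_k>0$ satisfy (2) for some positive integer $L$, and let $\beta\le1/(5n^D\sqrt L)$. Let the $t_l$ be independent, with laws that are $(S',\delta)$-hiding at level $\beta$, where $S'$ is a sufficiently large fixed polynomial in $S,m,k,n$. Then every circuit of size $S$ has advantage at most $k(\delta+12me^{-L})$ between the observed data and the null data.*

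*Proof.* Let $\mathcal H_l$ be the law of the data when spikes $1,\dots,l$ have their true phases and the other spikes have independent uniform phases. Then $\mathcal H_k$ is the observed law and $\mathcal H_0$ is the null law. We compare $\mathcal H_l$ with $\mathcal H_{l-1}$.

Under both laws, each $y_j$ contains an independent copy of
$$\sum_{l'>l}a_{l'}e^{i\varphi_{l'}}+\eta G .$$
This variable is within $2e^{-L}$ of $\nu G+Z$, with $Z$ independent of $G$ and $\nu\ge a_l/(3n^D\sqrt L)$. Indeed, if $a_l\le n^D\eta$ we take $\nu=\eta$. Otherwise (2) gives $l+6L\le k$ and $a_{l+6L}\ge a_l/n^D$, and we apply Lemma 2 to spikes $l+1,\dots,l+6L$. Since $a_l/\nu+2\sqrt L\le1/\beta$, Lemma 1 applies with $a=a_l$.

Given pairs $(\omega_j,\psi_j)_{j\le m}$, draw $t_1,\dots,t_{l-1}$ and independent copies $V_j,Z_j$ of $V,Z$. Form
$$y_j=\sum_{l'<l}a_{l'}e^{i\langle\omega_j,t_{l'}\rangle}+V_je^{i\psi_j}+Z_j .$$
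If $\psi_j=\langle\omega_j,t_l\rangle+\beta g_j$, the result is within $6me^{-L}$ of $\mathcal H_l$. If the $\psi_j$ are uniform, they have the law of $\varphi_{jl}+\beta g_j$, so the result is within $6me^{-L}$ of $\mathcal H_{l-1}$.

The advantage between $\mathcal H_l$ and $\mathcal H_{l-1}$ is thus at most $\delta+12me^{-L}$. Summing over $l$ proves the claim. ∎

## IV. From lattices to uniformly placed spikes

**Proposition 2.** *Assume (LWE). For every integer $D\ge1$ there is $c>0$ such that the following holds when $n$ is large, $\sigma\le d^{-8}$ and $m\le2^{c\kappa}$. The uniform law on any axis-parallel cube $Q\subset[-1,1]^d$ of side at least $\sqrt\sigma$ is $(2^{c\kappa},2^{-c\kappa})$-hiding at level $\beta=n^{-D}$.*

*Proof.* Set
$$E=2D+3,\quad r=\Big\lfloor\frac{\kappa}{16E}\Big\rfloor,\quad q=r^E,\quad B=\lceil r/d\rceil,\quad w=\frac{\sqrt{2r}}{q}.$$
For large $n$ we have $\sqrt n\le r\le n$. Also $\ell$ is large, because $n\le\ell\,2^{\ell/8}$.

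Call an error *negligible* if it is at most $n^{O(1)}e^{-r}$. We repeatedly use a consequence of Poisson summation:

(S) A real Gaussian of variance at least $r$, reduced modulo $1$, has density within $e^{-r}$ of $1$ everywhere.

Pad $s$ with zeros, and each $z$ with fresh uniform entries, to dimension $dB\le2n$. We have $\|s\|_2\le r^{3/2}$. Steps 1 to 3 transform one sample $(z,b)$, for a fixed secret $s$.

*Step 1: making $z$ continuous.* Add Gaussian noise to $b$ so that its total noise $e_0$ has standard deviation $w_0=wr^{3/2}$. Put $u=z/q+f\bmod1$, with $f\sim\mathcal N(0,w^2I)$. Then
$$b=\langle u,s\rangle+e_1 \bmod 1,\qquad e_1=e_0-\langle f,s\rangle .$$
Given $e_1$, the vector $f$ is Gaussian with covariance
$$w^2I-\frac{w^4ss^{\top}}{w_0^2+w^2\|s\|_2^2}\ \succeq\ \frac{w^2}{2}I=\frac r{q^2}I .$$
The vector $z$ is uniform and independent of $(f,e_1)$. By (S), up to a negligible error, $u$ is uniform on the torus and independent of $e_1$.

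*Step 2: reducing the dimension to $d$.* Index the coordinates by $(j,p)$, with $1\le j\le d$ and $0\le p<B$. Let $\phi$ be the density of $\mathcal N(0,w^2)$ modulo $1$. For each $j$, draw $X_{B-1}$ with density $\phi(u_{j,B-1}-\cdot)$. For $p=B-2,\dots,0$, choose $X_p$ among the $q$ solutions of $qX_p=X_{p+1}\bmod 1$, with probability proportional to $\phi(u_{j,p}-X_p)$. Put $\xi_j=X_0$.

By (S), each normalizing sum equals $q(1\pm e^{-r})$. The map $\xi_j\mapsto X_{B-1}$ has derivative $q^{B-1}$. Hence, up to a negligible error, $(\xi,u)$ has joint density
$$\prod_{j,p}\phi(u_{j,p}-q^p\xi_j).$$
Under this density, $\xi$ is uniform and $u_{j,p}=q^p\xi_j+f'_{j,p}\bmod 1$, with $f'\sim\mathcal N(0,w^2I)$ independent of $\xi$. Define $v\in\mathbb Z^d$ by $v_j=\sum_pq^ps_{j,p}$. Up to a negligible error,
$$b=\langle\xi,v\rangle+e_2\bmod 1,\qquad e_2\sim\mathcal N(0,\,w_0^2+2w^2\|s\|_2^2),$$
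with $e_2$ independent of $\xi$.

*Step 3: producing the frequency.* Choose $\tilde\xi\in\xi+\mathbb Z^d$ with probability proportional to $e^{-\|\tilde\xi\|_2^2/(2r)}$. By (S), the vector $\omega=\tilde\xi/(\sigma\sqrt r)$ has law $\mathcal N(0,\sigma^{-2}I)$, up to a negligible error. With $t^\circ=2\pi\sigma\sqrt r\,v$,
$$2\pi b=\langle\omega,t^\circ\rangle+2\pi e_2\bmod2\pi .$$

We have $q^{B-1}\le n^{Er/d}\le\sigma^{-1/16}$ and $dr^{3/2}\le d^{5/2}\ell^{3/2}\le\sigma^{-5/16}\ell^{3/2}$. For large $\ell$, these give
$$\|t^\circ\|_\infty\le4\pi\sigma r^{3/2}q^{B-1}\le\sqrt\sigma/d.\tag{4}$$

The variance of $2\pi e_2$ is at most $24\pi^2r^4/q^2\le\beta^2$. Given the integer $\|s\|_2^2\in\{0,\dots,r^3\}$, we can add Gaussian noise to make it exactly $\beta^2$.

Finally, keep the sample with probability $\min(1,c_\omega/n^2)$. We have $1\le c_\omega\le2+\sigma^2\|\omega\|_2^2$, and $\sigma^2\|\omega\|_2^2$ is a chi-squared variable with $d\le n$ degrees of freedom. So a kept frequency has the law of the frequencies of $A_R$, and $n^3$ trials produce one, both up to negligible errors.

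*Step 4: randomizing the position.* Guess $\|s\|_2^2$ uniformly in $\{0,\dots,r^3\}$. Draw $U$ uniformly in the cube obtained by dilating $Q$ about its center by the factor $1+2/d$. Use the same guess and the same $U$ for all samples, and add $\langle\omega,U\rangle$ to each phase. The position becomes $t=t^\circ+U$. By (4), for every $s$, the law of $t$ dominates $e^{-2}$ times the uniform law on $Q$.

Suppose a test has advantage $\delta$ for the uniform law on $Q$. Let $P(t)$ be its acceptance probability at position $t$, and $P_0$ its acceptance probability on uniform phases. By Jensen's inequality, $\mathbb E_{t\in Q}(P(t)-P_0)^2\ge\delta^2$.

Run the test on two transformed batches of $m$ samples, obtaining bits $T_1,T_2$. Run it also on two freshly generated batches with uniform phases, obtaining $T_1',T_2'$. Accept with probability
$$\tfrac12+\tfrac12(T_1-T_1')(T_2-T_2').$$

On LWE samples, the two factors are independent and identically distributed given $s$, $U$ and the guess. Their product therefore has nonnegative conditional mean. When the guess is right, this mean is $(P(t)-P_0)^2$, up to $m$ times a negligible error.

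If $b$ is uniform, the frequencies have the same law as before, because they are computed without $b$. The phases are then uniform and independent, so the product has mean zero up to the same error.

We obtain an LWE distinguisher with advantage at least
$$\frac{\delta^2}{2e^2(r^3+1)}-mn^{O(1)}e^{-r}.$$
Its size is polynomial in $m$, $n$ and the size of the test. Since $r=\Theta(\kappa)$, this contradicts (LWE) if $m$, $1/\delta$ and the size of the test are all at most $2^{c\kappa}$, with $c$ small enough. ∎

**Proof of Theorem 1.** First let the $t_l$ be independent and uniform in arbitrary fixed cubes $Q_l\subset[-1,1]^d$ of side at least $\sqrt\sigma$. For large $n$ we have $L\le n$, so $\beta=n^{-D-1}$ is admissible in Proposition 1. Apply Proposition 2 with $D+1$, and take $c$ sufficiently small compared with the constant it provides. Every circuit of size polynomial in $2^{c\kappa}$, for a fixed polynomial, then has advantage at most
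$$o(1)+12kme^{-L}\le o(1)+12e^{-8}<1/100 .$$
Taking $Q_l=[-1,1]^d$ proves the first claim.

For the second claim, partition $[-1,1]^d$ into equal cubes of side between $\sqrt\sigma$ and $2\sqrt\sigma$. Condition on the cubes $Q_l$ containing the $t_l$. Consider the test that runs the decoder and accepts if some output is within $\rho$ of some $Q_l$. Its advantage is at most $1/100$.

Now average over the $Q_l$. Under the null law, the outputs are independent of the positions, and acceptance puts some output within $3\rho$ of some $t_l$. This has probability at most $k^2(3\rho)^d$. ∎

**Proof of Corollary 1.** For large $n$ we have $L\le(2K+1)\ln n$, hence $2^{6L}\le n^{10K+5}$. So (2) holds with $a_l=2^{-l}$, $\eta=2^{-k}$ and $D=10K+5$.

Since $k^2(3\sqrt\sigma)^d=o(1)$, Theorem 1 shows that in setting (a) the decoder comes within $\sqrt\sigma$ of a true spike with probability at most $0.01+o(1)$. The true spikes fail to be $\epsilon$-separated with probability at most $k^2\epsilon^d=o(1)$.

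Suppose the decoder misses all the spikes, and let $x^*$ have mass $\mu$. By positivity,
$$\|x^*-x_0\|_h^2\ \ge\ \tfrac14+\mu^2/k-2\mu e^{-1/(4\sigma)}\ \ge\ \tfrac14-ke^{-1/(2\sigma)}\ \ge\ \tfrac15 .$$
By Markov's inequality, $\|e\|_2\le10\sqrt m\,2^{-k}$ with probability at least $0.99$. This proves (3).

For setting (b), compare the truncated noiseless data with the truncated data of setting (a). With probability $1-o(1)$, all $|G_j|\le n$. The two truncations can then differ only if a real or imaginary part of some noisy $y_j$ is within $n2^{-k}$ of the grid $2^{n-k}\mathbb Z$. A circuit of polynomial size tests this event.

Under the null law, each such part is $\frac12\cos\varphi$ plus an independent term, with $\varphi$ uniform. Put $\zeta=n2^{-n}$. The event $|\sin\varphi|\le\sqrt\zeta$ has probability $O(\sqrt\zeta)$, and off this event $\frac12\cos\varphi$ has density $O(\zeta^{-1/2})$. The neighborhood of the grid has measure $O(\zeta)$ in any unit interval. The tested event thus has null probability $O(m\sqrt\zeta)=o(1)$.

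By the first claim of Theorem 1, its probability under the observed law is at most $0.01+o(1)$. Setting (b) therefore follows from setting (a), applied to the decoder preceded by truncation. ∎

## V. A decoder with matching cost

We prove Theorem 2. Put $\alpha=(10k)^{-2}$, and call a spike *heavy* if its amplitude is at least $\alpha$. We use $2^{O(n)}$ measurements, so with probability $1-o(1)$ all $|G_j|\le n-1$. Conditioning on this event keeps the noises independent and centered, and gives $|y_j|\le n$.

### A. Sieving the frequencies

Keep each measurement $(\omega,y)$ with probability
$$c_\omega^{-1}\prod_{j\le d}(1-\sigma|\omega^{(j)}|)_+\,e^{(\sigma\omega^{(j)})^2/2}\le1,$$
where $\omega^{(j)}$ are the coordinates of $\omega$. The acceptance rate is $2^{-O(d)}$. Let $\Pi_0$ be the resulting law of $(\omega,Y)$, with $Y=y/n$. Under $\Pi_0$, the coordinates of $\omega$ are independent, with the triangular density on $[-W_0,W_0]$, where $W_0=1/\sigma$.

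Set
$$P=\lceil\tfrac12\log_2n\rceil,\qquad M=4\lceil2^{\ell/P}\rceil,\qquad W_p=W_0M^{-p}.$$
Then $W_P\le1$ and $M^d=2^{O(d+\kappa)}$.

For $p=1,\dots,P$, cut $[-W_{p-1},W_{p-1}]^d$ into $(2M)^d$ cells of side $W_p$. Draw a cell $C$ with its probability under $\Pi_{p-1}$. Then draw two independent samples $(\omega,Y)$ and $(\omega',Y')$ from $\Pi_{p-1}$ conditioned on $C$. Define $\Pi_p$ as the law of $(\omega-\omega',\,Y\overline{Y'})$.

Let $F_p(t)=\mathbb E_{\Pi_p}[Ye^{-i\langle\omega,t\rangle}]$. The triangular density has a nonnegative Fourier transform, so $F_0(t_l)\ge\alpha/n$ at each heavy spike. By Jensen's inequality,
$$F_p(t)=\mathbb E_C\,\big|\mathbb E_{\Pi_{p-1}}[Ye^{-i\langle\omega,t\rangle}\mid C]\big|^2\ge|F_{p-1}(t)|^2.\tag{5}$$
Thus $F_p(t_l)\ge(\alpha/n)^{2^P}=2^{-O(n^{5/6})}$ for all $p\le P$ and all heavy spikes.

We also need the frequencies to stay spread out. Under $\Pi_p$, the coordinates of $\omega$ are independent with a common density $f_p$. We claim that its variation satisfies $\mathrm{var}(f_p)\le4/W_p$.

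This holds for $p=0$. For $p\ge1$, let $J$ range over the intervals of length $W_p$ in the subdivision. The function $f_p$ is a sum of convolutions of the functions $f_{p-1}\mathbf 1_J$ with probability densities. Hence
$$\mathrm{var}(f_p)\le\sum_J\Big(2\inf_Jf_{p-1}+2\,\mathrm{var}_J(f_{p-1})\Big)\le\frac2{W_p}+\frac8{W_{p-1}}\le\frac4{W_p}.$$
In the same way,
$$\sum_J\sup_Jf_{p-1}\le\frac1{W_p}+\frac4{W_{p-1}}\le\frac2{W_p}.\tag{6}$$

### B. Searching from coarse to fine

For the pair drawn at level $p$, let $\xi,\xi'\in[-\frac12,\frac12]^d$ be the offsets of $\omega,\omega'$ from the center of $C$, divided by $W_p$. Define the score
$$H_p(v)=\mathbb E\big[Y\overline{Y'}\,e^{\langle\xi,\xi'\rangle}e^{-i\langle\omega-\omega',v\rangle}\big].$$

**Lemma 3.** *We have $H_p(v)\ge e^{-d}F_p(t)\ge0$ whenever $\|t-v\|_\infty\le1/W_p$. Moreover, $\sum_{v\in W_p^{-1}\mathbb Z^d}H_p(v)\le17^d$.*

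*Proof.* For $\gamma\in\mathbb N^d$, put $m_\gamma(v)=\mathbb E[Y\xi^\gamma e^{-i\langle\omega,v\rangle}\mid C]$. Expanding $e^{\langle\xi,\xi'\rangle}$ gives
$$H_p(v)=\mathbb E_C\sum_\gamma\frac{|m_\gamma(v)|^2}{\gamma!}.$$
Let $z=W_p(t-v)$. By the Cauchy–Schwarz inequality,
$$\big|\mathbb E[Ye^{-i\langle\omega,t\rangle}\mid C]\big|^2=\Big|\sum_\gamma\frac{(-iz)^\gamma m_\gamma(v)}{\gamma!}\Big|^2\le e^{\|z\|_2^2}\sum_\gamma\frac{|m_\gamma(v)|^2}{\gamma!}.$$
Together with (5), this proves the first claim.

Let $f=f_{p-1}^{\otimes d}$, and let $\pi_C$ be the probability of the cell $C$. Apply Parseval's identity on a cube of side $2\pi W_p$ containing $C$. Since $|Y|\le1$,
$$\sum_v\sum_\gamma\frac{|m_\gamma(v)|^2}{\gamma!}\le(2\pi W_p)^d\int_Ce^{\|\xi\|_2^2}\frac{f^2}{\pi_C^2}\le(2\pi W_p)^de^{d/4}\,\frac{\sup_Cf}{\pi_C}.$$
Averaging over $C$ and using (6) gives the bound $(4\pi e^{1/4})^d\le17^d$. ∎

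Put $\theta=e^{-d}(\alpha/n)^{2^P}=2^{-O(d+\kappa)}$, and suppose for now that the scores are known within $\theta/4$. Start at level $P$ with the single candidate $0$. At level $p$, keep the candidates whose estimated score is at least $\theta/2$. The candidates at level $p-1$ are the points of $W_{p-1}^{-1}\mathbb Z^d$ within sup-norm distance $1/W_p$ of a kept point.

By Lemma 3 and induction, each heavy spike is within $1/W_p$ of a kept point at every level $p\ge1$. Also by Lemma 3, at most $4\cdot17^d/\theta$ points are kept at each level. Each produces $(2M+1)^d$ candidates. We end with a list of $2^{O(d+\kappa)}$ points that has a point within sup-norm distance $\sigma$ of every heavy spike.

### C. Estimating the scores

Put $\zeta=\theta e^{-d}3^{-P-1}/8$. At level $p$, suppose we have $3N$ independent samples from an approximation of $\Pi_{p-1}$, with frequencies in $[-W_{p-1},W_{p-1}]^d$ and $|Y|\le1$. Replace each sample, independently with probability $\zeta$, by a uniform frequency in this cube with $Y=0$. Every cell now has probability at least $\zeta(2M)^{-d}$.

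Match each of the first $N$ samples with the first unused sample in the same cell among the last $2N$. With an infinite supply of partners, the $N$ pairs would be independent and would follow the pairing rule of Section V-A. If $N\ge n^2(2M)^d\zeta^{-2}$, Chernoff's bound shows that no cell runs out of partners, except with probability $e^{-n}$. We may therefore analyze the process with an infinite supply.

On positive measures, the map $\mu\mapsto\mu\otimes\mu/\|\mu\|_1$ is $3$-Lipschitz for the total mass norm $\|\cdot\|_1$, as one sees by differentiating along a segment. Apply this in each cell. One level turns an error $\Delta$ in the sampling law into an error of at most $3(\Delta+2\zeta)$. So at every level the error in the law of the pairs is at most $3^{P+1}\zeta$.

The variable defining $H_p(v)$ is bounded by $e^{d/4}$. The real part of its empirical mean therefore has bias at most $\theta/8$. All possible candidates belong to a fixed set of $2^{O(n\log n)}$ points. By Hoeffding's inequality and a union bound, all sampling errors are at most $\theta/8$ with probability $1-o(1)$.

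The number of samples drops by a factor $3$ per level, and $3^P\le3n$. The total cost so far is $2^{O(d+\kappa)}$.

### D. Final localization

Rescale so that $\sigma=1$, and put $\lambda=\sqrt{\ln(4/\alpha)}$. Fresh measurements, kept with probability $1/c_\omega$, have Gaussian frequencies. They give unbiased estimates $ye^{-i\langle\omega,u\rangle}$ of
$$\Phi(u)=\sum_la_le^{-\|u-t_l\|_2^2/2}.$$

Let $R$ be the least number of the form $2^j\lambda$, $j\ge0$, with $R\ge\sqrt d$. Our list has a point within Euclidean distance $R$ of every heavy spike. We preserve this property while halving $R$.

Estimate $\Phi$ on the list within $\frac\alpha4e^{-R^2/2}$. Keep the points whose estimate is at least $\frac\alpha2e^{-R^2/2}$. All points within $R$ of a heavy spike are kept. Every kept point satisfies $\Phi(u)\ge e^{-R^2/2-\lambda^2}$. Since the total mass is at most $1$, it lies within $\sqrt{R^2+2\lambda^2}\le\sqrt3R$ of some spike.

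If $R>\lambda$, take a maximal $(R/2)$-separated subset of the kept points. By a volume bound it has at most $9^dk$ elements. Around each element, list the points of a cubic lattice of spacing $R/\sqrt d$ that lie within distance $2R$. There are $2^{O(d)}$ such points. The new list has a point within $R/2$ of every heavy spike, and we repeat with $R/2$.

There are $O(\log(2d))$ rounds, and $R^2\le\max(4d,\lambda^2)$ in each. By Hoeffding's inequality, $2^{O(d+\kappa)}$ fresh measurements per round make all estimates correct with probability $1-o(1)$.

After the round with $R=\lambda$, each kept point is within $\sqrt3\lambda\sigma$ of a spike, in the original units. This is less than $\epsilon/4$, because
$$48\lambda^2\le288+96\ln k<\sigma_k^{-2}\le(\epsilon/\sigma)^2 .$$
A maximal $(\epsilon/2)$-separated subset of the kept points therefore has exactly one point for each detected spike, and every heavy spike is detected. This proves Theorem 2. ∎

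## VI. Perspectives

Our reductions lose only polynomial factors. If LWE is merely assumed hard for circuits of polynomial size, Theorem 1 and Corollary 1 still hold for $k$, $m$ and decoder size polynomial in $n$.

The restriction $\sigma\le d^{-8}$ comes from Proposition 2. Proposition 1 uses neither this restriction nor the law of the frequencies. It also applies to the assumption of [6], which states that the uniform law on a sphere of radius of order $\sigma\sqrt d$ is hiding for Gaussian frequencies.

For the design of acquisition systems, these results separate two uses of randomness. Independent frequencies at a single scale preserve the signal, but under (LWE) they also conceal it. The structured frequencies of [10], [11], [15] allow fast decoding.

Two cases remain open. Our hardness at exponentially small noise uses decaying amplitudes and a precision tied to $k$, so it does not cover equal amplitudes observed with unlimited precision. Also, the sieve uses about as many measurements as operations, and we do not know whether time $2^{O(\kappa)}$ is attainable with $m=\mathrm{poly}(k,d)\log(1/\epsilon)$.
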